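\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}

\title{An Exact Criterion for Layered Control of Partially Observed\\ Stochastic Linear Systems with Bounded Nonlinear Actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic simulation functions certify that a lower control layer can follow an upper one, but failing to find one does not show that the architecture is infeasible. We give a necessary and sufficient condition. Each layer is a partially observed linear Gaussian system driven by a bounded force. The force comes from an arbitrary nonlinear, partially observed Markov actuator whose dynamics do not depend on the linear state. We require bounded expected output distance, uniformly over time, upper-layer policies, initial actuator states, and a bounded set of initial means. This is achievable if and only if no exponentially unstable mode is visible in the output difference and the lower layer can sustain strictly more average force than the upper layer along every visible conserved momentum. No ergodicity is assumed. If the margin along a Jordan chain of length $k$ is $\delta$, every interface has root-mean-square error at least of order $\delta^{-(2k-1)}$, even with full preview of the upper layer. This order is attained when the actuators satisfy a regularity condition and the smallest margin occurs on a longest chain.
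\end{abstract}

\section{Introduction}
In a layered architecture, a controller designed for one system is carried over to another through an interface~\cite{matni,girard}. Before designing the interface, one would like to know whether any interface can work. If none can, the hardware or the upper-layer model has to change.

Stamouli, Tsiamis, and Pappas~\cite{source} recently posed the layered control problem for two partially observed systems with independent noises. They showed that a stochastic simulation function bounds the expected output distance, and they constructed such functions for linear systems. Their conditions are sufficient only, and they list constructions for nonlinear systems and an extension to partially observed Markov decision processes (POMDPs) as future work. Their setting is also asymmetric. The upper input lies in a compact set, whereas the lower input is linear in Gaussian state estimates and is therefore unbounded. A lower layer with unlimited force is never too weak, so the most basic way in which layering can fail does not arise.

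In this paper, both layers have bounded actuators, and we determine exactly when layering is possible. A layer consists of a linear body driven by an actuator that is a general POMDP. For a vehicle, the body holds position and velocity, while the actuator holds attitude, motor states, delays, and faults. Our contributions are the following:
\begin{itemize}
\item We give a necessary and sufficient condition for bounded expected output distance, uniformly over upper-layer policies and admissible initial conditions (Theorem~\ref{thm:main}). It compares two average-reward control problems, each involving one layer only. It allows Jordan blocks, oscillatory modes, and nonconvex input sets, and needs no mixing or controllability of the actuators.
\item Whenever the condition holds, we construct an interface that reads only the noisy output of the upper layer and bounds every moment of the distance. When the condition fails, even knowing the future of the upper layer does not help.
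\item We prove that a margin $\delta$ on a Jordan chain of length $k$ forces a root-mean-square error of order at least $\delta^{-(2k-1)}$. For regular actuators (Definition~\ref{def:regular}) whose smallest margin occurs on a longest chain, this is the optimal order (Theorem~\ref{thm:rate}).
\item For linear systems with compact input sets, the condition is explicit and independent of the noise covariances (Corollary~\ref{cor:linear}).
\end{itemize}
We evaluate the criterion for the hexacopter of~\cite{source}, a nonlinear quadrotor, and an underactuated oscillator. The proofs are collected in Appendix~\ref{app:proofs}.
\medskip

\noindent{\bf Related work.} Simulation functions give sufficient conditions for layering in deterministic~\cite{girard}, stochastic~\cite{julius,source}, and constrained deterministic~\cite{multirate} settings. FaSTrack~\cite{fastrack} treats nonlinear fully observed pairs by numerically solving a game on their relative state. In linear pursuit games, Pontryagin's method~\cite{pontryagin} uses the sufficient condition that the pursuer dominates the evader at every instant. Section~\ref{sec:osc} shows that such domination is not necessary for layering.

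Stabilization of a single linear system with bounded inputs is classical without noise~\cite{ssy} and has been studied under sustained deterministic disturbances~\cite{wang}. Under unbounded noise, moment bounds for Lyapunov-stable dynamics appear in~\cite{ramponi,ganguly}. These works do not compare two systems with their own actuator dynamics and sensors.

Several ideas in our proofs come from elsewhere. Pushing along the current error direction is Blackwell's approachability strategy~\cite{blackwell}, extended to Markov systems under a recurrence condition in~\cite{shimkin}. Stability in the interior of a capacity region~\cite{tassiulas} and the $1/\delta$ growth of a queue in heavy traffic~\cite{kingman} are the queueing counterparts of our case $k=1$. We use a variant of Hajek's drift lemma~\cite{hajek}. Assigning different linear responses to disturbances of different sizes is in the spirit of~\cite{yuho}. What we add is the converse, including the boundary case, for hidden actuators without recurrence, the reduction of arbitrary marginal dynamics to their momenta, and the exponent $2k-1$.
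\medskip

\noindent{\bf Notation.} We write $\norm{\cdot}$ for Euclidean and operator norms, $\norm{Z}_q=(\E\norm{Z}^q)^{1/q}$ for $1\le q<\infty$, and $a_+=\max\{a,0\}$. The support function of a compact set $K$ is $\sigma_K(\xi)=\max_{v\in K}\ip{\xi}{v}$. We drop the layer index $i$ when no confusion can arise.

\section{Problem Formulation}
The upper layer $\Sigma^{(1)}$ and the lower layer $\Sigma^{(2)}$ have the form
\begin{equation}\label{eq:model}
\Sigma^{(i)}:\quad
\begin{aligned}
s^{(i)}_{t+1}&\sim p^{(i)}(\,\cdot\mid s^{(i)}_t,u^{(i)}_t), & o^{(i)}_t&=\phi^{(i)}(s^{(i)}_t),\\
x^{(i)}_{t+1}&=A^{(i)}x^{(i)}_t+f^{(i)}(s^{(i)}_t,u^{(i)}_t)+w^{(i)}_t,\qquad & y^{(i)}_t&=C^{(i)}x^{(i)}_t+v^{(i)}_t.
\end{aligned}
\end{equation}
The body state $x^{(i)}_t$ lies in $\mathbb{R}^{n_i}$, and the two outputs $y_t^{(i)}$ have the same dimension. The actuator state $s_t$, the input $u_t$, and the actuator measurement $o_t$ take values in standard Borel spaces. The kernel $p$ and the map $\phi$ are only required to be measurable. Noise in $o_t$ can be included in $s_t$. We write $f_t=f(s_t,u_t)$ for the force.

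\begin{assumption}\label{ass}
For each layer, $f$ is bounded and measurable. The noises $w,v$ are zero-mean Gaussian white noises, and $v$ has positive definite covariance. The steady-state Kalman predictor of the body exists, with gain $L$ and error covariance $\Sigma_e$, and $A-LC$ is Schur stable. The initial state is $x_0\sim\mathcal N(\mu_0,\Sigma_e)$. The noises, the initial states, and the randomness driving the two actuators are mutually independent.
\end{assumption}

The initialization at $\Sigma_e$ follows~\cite{source}. For each layer, fix a bounded set $\mathcal B\ni0$ with
\begin{equation}\label{eq:B}
(A-LC)\mathcal B+\range f\subseteq\mathcal B .
\end{equation}
Any large enough ball, in a norm for which $A-LC$ is a contraction, will do. An \emph{initial condition} is a pair $(s_0,\mu_0)$ with $s_0$ arbitrary and $\mu_0\in\mathcal B$.

A \emph{policy} for a layer chooses $u_t$ measurably from that layer's data $(y_\tau,o_\tau)_{\tau\le t}$ and an independent random seed. An \emph{interface} chooses $u^{(2)}_t$ from the data and seed of the lower layer together with $(y^{(1)}_\tau)_{\tau\le t}$. For impossibility results we also consider \emph{interfaces with preview}, which may use the entire past and future of $(s^{(1)},u^{(1)},y^{(1)})$. The information pattern of~\cite{source} lies between these two.

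\begin{problem}[Layered Control with Bounded Actuators]\label{problem}
For a given interface, let
\[
\varepsilon_q=\sup\,\norm{y^{(1)}_t-y^{(2)}_t}_q ,
\]
where the supremum is over all $t\ge0$, all upper-layer policies, and all initial conditions of both layers. Decide whether some interface has $\varepsilon_1<\infty$, and find the order of the infimum $\varepsilon_2^\star$ of $\varepsilon_2$ over interfaces.
\end{problem}

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $A^{(i)}$, $C^{(i)}$, the noise covariances, and upper bounds on the forces and on the sets $\mathcal B^{(i)}$. They do not otherwise depend on the actuators. Subscripts indicate further dependence.

\section{An Exact Criterion for Layered Control}
We first isolate the part of the dynamics that matters. Take the quotient of $\mathbb{R}^{n_1}\times\mathbb{R}^{n_2}$ by the unobservable subspace of the pair
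\[
\big(\operatorname{diag}(A^{(1)},A^{(2)}),\ [\,C^{(1)},\,-C^{(2)}\,]\big).
\]
We call the eigenvalues of the induced map \emph{visible}. Let $X$ be its spectral subspace for the eigenvalues on the unit circle. Write the component of $(x^{(1)},x^{(2)})$ in $X$ as $F^{(1)}x^{(1)}-F^{(2)}x^{(2)}$, and let $M$ be the induced map on $X$. Thus $F^{(i)}A^{(i)}=MF^{(i)}$.

By the Jordan decomposition,
\[
M=Se^{N},
\]
where $S$ is semisimple, $N$ is nilpotent, and both are real polynomials in $M$. Fix an inner product on $X$ for which $S$ is orthogonal. Let $k$ be the size of the largest Jordan block of $M$, and define
\[
\Xi=(\range N)^\perp,\qquad \Xi_j=\Xi\cap\range\,(N^\top)^{j-1},\quad 1\le j\le k .
\]
These subspaces are $S$-invariant. Let $\Pi$ be the orthogonal projection onto $\Xi$, so that $\Pi M=S\Pi$.

Along a free motion $\chi_{t+1}=M\chi_t$, the vector $S^{-t}\Pi\chi_t$ is constant. We therefore call $\Xi$ the space of \emph{visible momenta}. The subspace $\Xi_j$ consists of the momenta that drive a Jordan chain of length at least $j$. For two double integrators with position outputs, $k=2$ and $\Xi=\Xi_2$ is the space of relative velocities. The \emph{impulse} that actuator $i$ delivers in $T$ steps is
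\[
I^{(i)}_T=\sum_{t=0}^{T-1}S^{-t-1}\Pi F^{(i)}f^{(i)}_t\in\Xi .
\]

\begin{definition}[Sustained Authority]\label{def:H}
For $\xi\in\Xi$, let
\begin{equation}\label{eq:h}
h^{(1)}_T(\xi)=\sup_{\text{policy}}\ \sup_{(s_0,\mu_0)}\E\ip{\xi}{I^{(1)}_T},\qquad
h^{(2)}_T(\xi)=\sup_{\text{policy}}\ \inf_{(s_0,\mu_0)}\E\ip{\xi}{I^{(2)}_T}.
\end{equation}
The sustained authority of layer $i$ is $H^{(i)}(\xi)=\lim_{T\to\infty}h^{(i)}_T(\xi)/T$.
\end{definition}

So $H^{(1)}(\xi)$ is the largest average force that the upper layer might exert along $\xi$, and $H^{(2)}(\xi)$ is the largest that the lower layer can guarantee using its own sensors.

\begin{lemma}\label{lem:limit}
The limits exist uniformly on the unit sphere of $\Xi$. The functions $H^{(i)}$ are Lipschitz, positively homogeneous, and $S$-invariant.
\end{lemma}

\begin{theorem}[Exact Criterion]\label{thm:main}
Under Assumption~\ref{ass}, the following are equivalent.
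\begin{enumerate}[label=(\alph*)]
\item Some interface with preview has $\varepsilon_1<\infty$.
\item No visible eigenvalue has modulus greater than one, and
\begin{equation}\label{eq:criterion}
H^{(2)}(\xi)>H^{(1)}(\xi)\qquad\text{for every nonzero }\xi\in\Xi .
\end{equation}
\item Some interface has $\varepsilon_q<\infty$ for every $q$.
\end{enumerate}
\end{theorem}

\begin{remark}[Interpretation]
Problem~\ref{problem} is a game between two partially observed systems, but \eqref{eq:criterion} can be checked by studying each system alone. Equality is not enough. Over $T$ steps the noise adds momentum of order $\sqrt T$, and a lower layer that only matches the upper one cannot remove it. By Lemma~\ref{lem:limit}, whenever \eqref{eq:criterion} holds it is witnessed at a finite horizon: there are $T\ge1$ and $\gamma\in(0,1]$ with
\begin{equation}\label{eq:certificate}
h^{(2)}_T(\xi)-h^{(1)}_T(\xi)\ge\gamma T\qquad\text{for every unit }\xi\in\Xi .
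\end{equation}
\end{remark}

\begin{remark}[Regulator Equations]
The design in~\cite{source} assumes $C^{(2)}P=C^{(1)}$ and $PA^{(1)}=A^{(2)}P+B^{(2)}Q$. With bounded actuators, these equations are necessary on the unit-circle modes, with $Q=0$. To see this, restrict both layers to those modes. The map $F^{(2)}$ is injective by detectability. If it were not onto, the orthogonal complement of its range would be invariant under $S$ and $N^\top$, and so would contain a nonzero $\xi\in\Xi$. Then $H^{(2)}(\pm\xi)=0$ while $H^{(1)}(\xi)+H^{(1)}(-\xi)\ge0$, contradicting \eqref{eq:criterion}. Hence $P=(F^{(2)})^{-1}F^{(1)}$ solves the equations.
\end{remark}

We now quantify the loss of precision near the boundary of \eqref{eq:criterion}. Define the margins
\[
\delta_j=\min_{\xi\in\Xi_j,\ \norm{\xi}=1}\big(H^{(2)}(\xi)-H^{(1)}(\xi)\big),\qquad \delta=\delta_1\le\dots\le\delta_k .
\]
An upper bound must also account for how long the actuators take to reach their sustained authority. The following condition says that this takes a bounded time.

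\begin{definition}[Regular Actuators]\label{def:regular}
The actuators are $\kappa$-regular if $H^{(i)}=\sigma_{K^{(i)}}$ for compact convex sets $K^{(i)}\subset\Xi$ and the following hold for every $T\ge1$.
\begin{enumerate}[label=(\roman*)]
\item For every upper-layer policy and initial condition, $\dist(I^{(1)}_T,TK^{(1)})\le\kappa$ almost surely.
\item For every $v\in K^{(2)}$ there is a lower-layer policy such that, from every initial condition, $Z=I^{(2)}_T-Tv$ satisfies $\norm{\E Z}\le\kappa$ and $\E\exp(\norm{Z}/\sqrt T)\le\kappa$.
\end{enumerate}
\end{definition}

\begin{theorem}[Order of the Optimal Precision]\label{thm:rate}
Suppose that Assumption~\ref{ass} and condition (b) of Theorem~\ref{thm:main} hold, and that $\Xi\ne\{0\}$.
\begin{enumerate}[label=(\roman*)]
\item Every interface, even with preview, has $\varepsilon_2\ge c\,\delta_j^{-(2j-1)}$ for $1\le j\le k$.
\item If \eqref{eq:certificate} holds, some interface has $\varepsilon_q\le C_q\,T^k\gamma^{-(2k-1)}$ for every $q$.
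\item If the actuators are $\kappa$-regular, some interface has $\varepsilon_q\le C_{q,\kappa}\,\delta^{-(2k-1)}$ for every $q$.
\end{enumerate}
In particular, for $\kappa$-regular actuators with $\delta=\delta_k$,
\[
c\,\delta^{-(2k-1)}\le\varepsilon_2^\star\le C_\kappa\,\delta^{-(2k-1)} .
\]
The equality $\delta=\delta_k$ holds whenever all Jordan blocks of $M$ have the same size.
\end{theorem}

The interface has two loops. The inner loop switches among finitely many lower-layer policies to keep the visible momentum near a slowly moving reference. The outer loop moves this reference so as to regulate the rest of each Jordan chain. It relies on the fact that a disturbance carrying no momentum can be cancelled by arbitrarily small changes of momentum, provided they are far enough apart.

\begin{lemma}\label{lem:cancel}
For every integer $m\ge1$ there are linear maps $\alpha_{m,1},\dots,\alpha_{m,k}:\range N\to\Xi$ of norm at most $C/m$ such that
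\[
d+\sum_{r=1}^kM^{-rm}\alpha_{m,r}\,d=0\qquad\text{for all }d\in\range N .
\]
\end{lemma}

Both loops use observers that ignore the unknown forces:
\begin{equation}\label{eq:observer}
\hat x^{(i)}_{t+1}=A^{(i)}\hat x^{(i)}_t+L^{(i)}(y^{(i)}_t-C^{(i)}\hat x^{(i)}_t),\quad \hat x^{(i)}_0=0,\qquad
\hat\chi_t=F^{(1)}\hat x^{(1)}_t-F^{(2)}\hat x^{(2)}_t .
\end{equation}
To \emph{restart} a policy at time $t$ means to run it, with a fresh seed, on the measurements $(y_{t+j}-CA^j\hat x_t,\ o_{t+j})_{j\ge0}$. Algorithm~\ref{alg} gives the interface of Theorem~\ref{thm:rate}(ii). Its constant $C_1$ is fixed in Appendix~\ref{app:outer}.

\begin{algorithm}[ht]
\caption{Interface for Bounded Actuators}\label{alg}
\begin{algorithmic}[1]
\Require $T$ and $\gamma$ satisfying \eqref{eq:certificate}
\State Set $D=T/\gamma$, $m_\ell=\lceil C_14^\ell D/\gamma\rceil$ for $\ell\ge0$, $\rho_0=0$, and $a_t=0$ for all $t$
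\For{$t=0,1,2,\dots$}
\State Set $\hat z_t=\Pi\hat\chi_t-\rho_t$
\Statex \hspace{1.5em}\textit{// Inner loop}
\If{$T$ divides $t$}
\State Let $\xi=\hat z_t/\norm{\hat z_t}$ (any unit vector if $\hat z_t=0$)
\State Restart a lower-layer policy that guarantees at least $h^{(2)}_T(\xi)-\gamma T/4$ in \eqref{eq:h}
\EndIf
\State Apply the current policy and update the observers \eqref{eq:observer}
\Statex \hspace{1.5em}\textit{// Outer loop}
\State Set $d_t=(M-S)\hat z_t+(\mathrm{Id}-\Pi)(\hat\chi_{t+1}-M\hat\chi_t)\in\range N$
\State Let $\ell\ge0$ be the least integer with $\norm{d_t}\le2^\ell D$
\State Add $\alpha_{m_\ell,r}\,d_t$ to $a_{t+rm_\ell}$ for $r=1,\dots,k$
\State Set $\rho_{t+1}=S\rho_t+a_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Linear Systems with Compact Input Sets}
We now take $f^{(i)}=B^{(i)}u^{(i)}$ with $u^{(i)}$ in a nonempty compact set $\mathcal U^{(i)}$, and no actuator state. This is the linear setting of~\cite{source}, with a constraint on the lower input and with interfaces that may have memory.

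\begin{corollary}[Explicit Criterion]\label{cor:linear}
For these systems, under Assumption~\ref{ass}, Theorems~\ref{thm:main} and~\ref{thm:rate} hold with
\begin{equation}\label{eq:linearH}
H^{(i)}(\xi)=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\sigma_{\mathcal U^{(i)}}\big(B^{(i)\top}F^{(i)\top}S^t\xi\big).
\end{equation}
Condition (b) remains necessary, and Theorem~\ref{thm:rate}(i) remains valid, if the initial means are known and the upper inputs are restricted to deterministic sequences. If (b) holds, $\Xi\neq\{0\}$, and the eigenvalues of $M$ are roots of unity, then
\[
c\,\delta_k^{-(2k-1)}\le\varepsilon_2^\star\le C\,\delta^{-(2k-1)} .
\]
\end{corollary}

When $S$ is the identity, \eqref{eq:criterion} says that $\Pi F^{(1)}B^{(1)}\mathcal U^{(1)}$ lies in the interior of the convex hull of $\Pi F^{(2)}B^{(2)}\mathcal U^{(2)}$.

\begin{remark}[When Sensors Matter]
Formula \eqref{eq:linearH} does not involve the noise covariances. For linear systems, sensor noise therefore affects precision but not feasibility. This changes with hidden actuator states. Consider a scalar integrator with force $\pm u_t$, $|u_t|\le1$, where the signs are independent and uniform and the current sign is misread with probability $\beta\le1/2$. Its sustained authority is $(1-2\beta)|\xi|$.
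\end{remark}

\section{Case Studies}
\subsection{Hexacopter}
We use the linearized quadcopter and hexacopter with camera from~\cite{source}, with the same five outputs in both layers. We keep $\norm{u^{(1)}}\le4$ and add the constraint $\norm{u^{(2)}}\le R$. Each model has a semisimple eigenvalue $1$ of multiplicity three, and its other eigenvalues are stable. Thus $k=1$, and $\Xi$ records the differences in the resting values of roll, pitch, and altitude.

Up to the sampling period, $H^{(i)}$ is the support function of the set of steady rates of these three variables. From the matrices in~\cite{source}, both sets are axis-aligned ellipsoids, with the following semi-axes:
\[
\begin{array}{l|cc}
&\text{roll and pitch}&\text{altitude}\\\hline
\text{quadcopter}&4\cdot46.34\sqrt2/2.47\approx106.1&4\cdot2.14\cdot2/0.21\approx81.5\\
\text{hexacopter}&R\sqrt{45.0^2+100^2}/(1.5+4)\approx19.94R&1.14\sqrt6\,R/0.14\approx19.95R
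\end{array}
\]
The term $4$ is the extra damping from the camera, which counter-rotates during a steady roll or pitch. Layering is possible exactly when $R>R^\star\approx5.32$, and $\varepsilon_2^\star$ has order $(R-R^\star)^{-1}$ as $R\downarrow R^\star$.

\subsection{Nonlinear Quadrotor}
Let both bodies be double integrators in $\mathbb{R}^3$ with noisy position measurements. The upper layer is a point mass with acceleration of norm at most $a$. The lower layer has acceleration $\tau_tO_tn_t-ge_3$. Here $\tau_t\in[0,\tau_{\max}]$ is the thrust, and $n_t$ is a measured unit vector that can be turned by at most a fixed positive angle per step. The pointing errors $O_t$ are unobserved i.i.d.\ rotations with $\E O_t=\beta\,\mathrm{Id}$, $\beta>0$.

Since $O_t$ is independent of $(\tau_t,n_t)$ for $t\ge1$, we have $H^{(2)}(\xi)\le\beta\tau_{\max}\norm{\xi}-g\xi_3$. Turning to a fixed direction and holding a constant thrust attains this bound and verifies Definition~\ref{def:regular}. Also $H^{(1)}(\xi)=a\norm{\xi}$ and $k=2$. Hence layering is possible exactly when
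\[
\delta=\beta\tau_{\max}-g-a>0,
\]
however slowly the vehicle turns, and $\varepsilon_2^\star$ has order $\delta^{-3}$ as $\delta\downarrow0$.

\subsection{Underactuated Oscillator}\label{sec:osc}
Let both bodies rotate the plane by an angle $\theta\in(0,\pi)$ per step, with $C^{(i)}=\mathrm{Id}$. The upper force ranges over the unit disk, and the lower force over the segment $[-R,R]\times\{0\}$. No value of $R$ lets the lower layer reproduce the upper force step by step. Nevertheless, by \eqref{eq:linearH} layering is possible exactly when the time average of $R|\cos(\varphi+t\theta)|$ exceeds one for every phase $\varphi$. This gives
\[
R>\frac\pi2\quad\text{if $\theta/\pi$ is irrational},\qquad
R>n\tan\frac{\pi}{2n}\quad\text{if $\theta/\pi$ has reduced denominator $n$}.
\]
In the rational case the average is concave in $\varphi$ between its kinks, where it equals $n^{-1}\cot(\pi/2n)$. The threshold is thus discontinuous at every resonant frequency.

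\section{Future Work}
When the Jordan blocks have different sizes and $\delta\ll\delta_k$, the bounds of Theorem~\ref{thm:rate} need not match. We expect the true exponent to depend on the geometry of the sets $K^{(i)}$. We have not optimized the constants or the memory of the interface, and computing $H^{(i)}$ for a general hidden actuator is an average-reward POMDP problem. It also remains open to treat actuators whose dynamics depend on the body state.

\appendix
\bigskip
\noindent\textbf{\Large Appendix}
\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}
\textbf{Innovations.} By linearity, the output of a body is the sum of its response to $(\mu_0,f)$ and its response to $(x_0-\mu_0,w,v)$. The latter is a Gaussian process that does not depend on the inputs. Writing it in innovations form gives
\begin{equation}\label{eq:innov}
\bar x_{t+1}=A\bar x_t+f_t+L\nu_t,\qquad y_t=C\bar x_t+\nu_t,\qquad \bar x_0=\mu_0 .
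\end{equation}
The vectors $\nu_t=(\nu^{(1)}_t,\nu^{(2)}_t)$ are i.i.d.\ $\mathcal N(0,\Sigma_\nu)$, with $\Sigma_\nu\succ0$ block diagonal, and are independent of the randomness driving the actuators. We work with \eqref{eq:innov} from now on. Set $e_t=y^{(1)}_t-y^{(2)}_t$ and $\chi_t=F^{(1)}\bar x^{(1)}_t-F^{(2)}\bar x^{(2)}_t$. Then
\begin{equation}\label{eq:chi}
\chi_{t+1}=M\chi_t+\eta_t,\qquad \eta_t=F^{(1)}f^{(1)}_t-F^{(2)}f^{(2)}_t+\Gamma\nu_t,\qquad \Gamma=[\,F^{(1)}L^{(1)},\,-F^{(2)}L^{(2)}\,].
\end{equation}

\noindent\textbf{Outputs and states.} By observability, the class of $(\bar x^{(1)}_t,\bar x^{(2)}_t)$ in the quotient space is a fixed linear function of the errors, forces, and innovations at times $t,\dots,t+n_1+n_2-1$. Its $L^q$ norm is therefore at most $C_q(1+\varepsilon_q)$. In particular,
\begin{equation}\label{eq:state}
\norm{\chi_t}_q\le C_q(1+\varepsilon_q).
\end{equation}
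Conversely, the stable component of this class is always bounded in $L^q$. So if no visible eigenvalue has modulus greater than one, then
\begin{equation}\label{eq:output}
\norm{e_t}_q\le C_q(1+\norm{\chi_t}_q).
\end{equation}

\noindent\textbf{Restart property.} Let $\mathcal F_t$ be generated by the actuator states up to time $t$, the innovations before time $t$, and the seeds already in use. The observer error $b_t=\bar x_t-\hat x_t$ satisfies $b_{t+1}=(A-LC)b_t+f_t$ and $b_0=\mu_0$. By \eqref{eq:B}, $b_t\in\mathcal B$ for all $t$. In particular, $\norm{\chi_t-\hat\chi_t}\le C$.

Conditionally on $\mathcal F_t$, the measurements $(y_{t+j}-CA^j\hat x_t,\ o_{t+j})_{j\ge0}$ are those of the same layer started from the admissible initial condition $(s_t,b_t)$. This has two consequences. First, the continuation of an upper-layer policy is again a policy, so its conditional expected impulse obeys the bound $h^{(1)}$. Second, a restarted lower-layer policy achieves, conditionally, whatever it guarantees over all initial conditions.

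\subsection{Proof of Lemma~\ref{lem:limit}}
We prove a little more. Let $\tau$ be a bounded random positive integer, independent of everything else and hidden from the policy. Define $h^{(i)}_\tau$ by \eqref{eq:h} with $I^{(i)}_\tau$ in place of $I_T^{(i)}$. For a continuous function $h$ on $\Xi$, let $\bar h(\xi)$ be the Haar average of $h(g\xi)$ over $g$ in the compact group generated by $S$. By equidistribution, $\bar h(\xi)=\lim_n n^{-1}\sum_{t<n}h(S^t\xi)$. We show that, in addition to the lemma,
\begin{equation}\label{eq:random}
\bar h^{(1)}_\tau\ge(\E\tau)\,H^{(1)},\qquad \bar h^{(2)}_\tau\le(\E\tau)\,H^{(2)} .
\end{equation}

Fix a unit $\xi$ and put $r_t=\ip{S^{t+1}\xi}{Ff_t}$, so that $\ip{\xi}{I_n}=\sum_{t<n}r_t$. The $r_t$ are bounded and $\sum_{j\ge0}\PP(\tau>j)=\E\tau$. Hence $\sum_{t<n}r_t$ differs by at most $C_\tau$ from
\[
\frac1{\E\tau}\sum_{t<n}\sum_{j\ge0}\PP(\tau>j)\,r_{t+j}.
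\]
For the upper layer, the inner sum has expectation at most $h^{(1)}_\tau(S^t\xi)$ by the restart property. Therefore
\begin{equation}\label{eq:sub}
h^{(1)}_n(\xi)\le\frac1{\E\tau}\sum_{t<n}h^{(1)}_\tau(S^t\xi)+C_\tau .
\end{equation}

For the lower layer, draw an independent stationary renewal process with gaps distributed as $\tau$. Each $t\ge0$ is a renewal with probability $1/\E\tau$. At a renewal $t$, restart a policy that guarantees $h^{(2)}_\tau(S^t\xi)-1/n$, and run it until the next renewal. The next gap is independent of the past and is not shown to that policy. So this cycle earns at least $h^{(2)}_\tau(S^t\xi)-1/n$ in conditional expectation. The incomplete cycles at the two ends of $[0,n)$ cost at most $C_\tau$, and
\begin{equation}\label{eq:super}
h^{(2)}_n(\xi)\ge\frac1{\E\tau}\sum_{t<n}h^{(2)}_\tau(S^t\xi)-C_\tau .
\end{equation}

The functions $h^{(2)}_n/n$ are positively homogeneous and uniformly Lipschitz. Let $H$ and $H'$ be any two of their uniform subsequential limits on the sphere. From \eqref{eq:super}, $H\ge\bar h^{(2)}_\tau/\E\tau$ for every $\tau$. Taking deterministic $\tau$ along the subsequence that defines $H'$ gives $H\ge\bar H'$. The choice $H'=H$ shows that the continuous function $H$ is nowhere below its own group average, so $H=\bar H$. Likewise $H'=\bar H'$. Hence $H\ge H'$, and by symmetry $H=H'$. By the Arzel\`a--Ascoli theorem, this proves the lemma and \eqref{eq:random} for $i=2$. The same argument with \eqref{eq:sub} and reversed inequalities handles $i=1$.\qed

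\subsection{Proof of Lemma~\ref{lem:cancel}}
Iterating $X=\Xi+NX$ shows that every $d\in\range N$ can be written as $d=\sum_{j=1}^{k-1}N^jv_j$, with $v_j\in\Xi$ depending linearly on $d$. The Vandermonde matrix on the nodes $-1,\dots,-k$ is invertible. So there are constants $c_{rj}$ such that $\sum_{r=1}^kc_{rj}(-r)^l/l!$ equals $1$ for $l=j$ and $0$ for the other $l\in\{0,\dots,k-1\}$. Since $N^k=0$, this gives $\sum_rc_{rj}e^{-rmN}=m^jN^j$. Define
\[
\alpha_{m,r}\,d=-S^{rm}\sum_{j=1}^{k-1}c_{rj}\,m^{-j}v_j .
\]
These maps take values in $\Xi$ and have norm at most $C/m$. As $M^{-rm}S^{rm}=e^{-rmN}$, we obtain $\sum_rM^{-rm}\alpha_{m,r}\,d=-\sum_jN^jv_j=-d$.\qed

\subsection{Necessity in Theorem~\ref{thm:main} and Proof of Theorem~\ref{thm:rate}(i)}\label{app:lower}
Fix an interface with preview that has $\varepsilon_1<\infty$. We use twice that no left eigenvector of $A^{(i)}$ with eigenvalue of modulus at least one can annihilate $L^{(i)}$. Otherwise it would be a left eigenvector of the Schur matrix $A^{(i)}-L^{(i)}C^{(i)}$ with the same eigenvalue.

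\paragraph{Step 1: Unstable modes.} Suppose that $\lambda$ is visible and $|\lambda|>1$. Let $Z_t$ be the coordinate of the quotient state along a corresponding left eigenvector. Then $Z_{t+1}-\lambda Z_t$ is a bounded term plus a nonzero linear function of $\nu_t$. For $t\ge1$, $\lambda^{-t}Z_t$ is thus a uniformly bounded variable plus a Gaussian variable whose variance is bounded below. So $\E|Z_t|\ge c|\lambda|^t$, which contradicts the bound on the quotient state preceding \eqref{eq:state}. If $\Xi=\{0\}$, this already proves (b).

\paragraph{Step 2: Tilting the noise.} Fix $j\le k$, a unit $\xi\in\Xi_j$, and an integer $T\ge1$. Let $\tau$ be the sum of $j$ independent uniform variables on $\{1,\dots,T\}$. Put
\[
\psi_t=\PP(\tau>t),\qquad g_t=\Gamma^\top S^{t+1}\xi,\qquad \varsigma^2=\sum_{t\ge0}\psi_t^2\,g_t^\top\Sigma_\nu g_t .
\]
The pair $(S|_\Xi,\Gamma^\top)$ is observable. Indeed, an eigenvector $\zeta$ of $S|_\Xi$ is an eigenvector of $M^\top$. Since $[F^{(1)},-F^{(2)}]$ is onto, some $F^{(i)\top}\zeta$ is nonzero. It is a left eigenvector of $A^{(i)}$ with unimodular eigenvalue, so $\Gamma^\top\zeta\ne0$. It follows that any $\dim\Xi$ consecutive terms $\norm{g_t}^2$ sum to at least $c$. Because $\psi_t\ge1/2$ for $t\le T/2$, we get $\varsigma\ge c\sqrt T$ for all $T\ge C$, which we assume from now on.

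Let $\QQ$ be the law under which $\nu_t$ is shifted by the deterministic vector $\vartheta_t=\psi_t\Sigma_\nu g_t/\varsigma$, with all other randomness unchanged. Then
\[
\sum_t\vartheta_t^\top\Sigma_\nu^{-1}\vartheta_t=1,\qquad \sum_t\psi_t\,g_t^\top\vartheta_t=\varsigma .
\]
The density $\Lambda=d\QQ/d\PP$ has the form $e^{G-1/2}$, with $G$ standard normal under $\PP$.

\paragraph{Step 3: Choice of the upper policy and initial conditions.} Under $\QQ$, the output of layer $i$ is the output of an untilted copy of the layer plus a known deterministic offset. Let the upper controller subtract its offset and then apply a policy that, from a suitable initial condition, comes within $1$ of $h^{(1)}_\tau(\xi)$. This is an admissible policy, and
\[
\E_\QQ\ip{\xi}{I^{(1)}_\tau}\ge h^{(1)}_\tau(\xi)-1 .
\]
The whole upper trajectory is independent of the lower layer's noise. A lower-layer policy can therefore simulate it under $\QQ$ from its seed, add the offset to its own measurements, and run the interface. By the definition of $h^{(2)}_\tau$, some lower initial condition then gives
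\[
\E_\QQ\ip{\xi}{I^{(2)}_\tau}\le h^{(2)}_\tau(\xi)+1 .
\]
Fix these choices and set $m(t)=\E_\QQ[S^{-t}\chi_t]$. Since $N^\top\xi=0$, equation \eqref{eq:chi} yields
\[
\ip{\xi}{S^{-t}\chi_t}=\ip{\xi}{\chi_0}+\ip{\xi}{I^{(1)}_t-I^{(2)}_t}+\sum_{r<t}g_r^\top\nu_r .
\]
Averaging over $\QQ$ and over $\tau$,
\begin{equation}\label{eq:push}
\E\ip{\xi}{m(\tau)}\ge h^{(1)}_\tau(\xi)-h^{(2)}_\tau(\xi)+c\sqrt T-C .
\end{equation}

\paragraph{Step 4: Momentum is a derivative of the state.} Let $W=e^N-\mathrm{Id}$ and let $\nabla$ be the forward difference in $t$. The forces and the shifts $\vartheta_t$ are bounded, so \eqref{eq:chi} gives $\norm{\nabla m-Wm}\le C$. By induction, $\norm{\nabla^{j-1}m-W^{j-1}m}\le C$. Since $W$ is $N$ times an invertible matrix commuting with $N$, we can write $\xi=(W^\top)^{j-1}\xi'$ with $\norm{\xi'}\le C$. Thus $\ip{\xi}{m}$ is within $C$ of $\ip{\xi'}{\nabla^{j-1}m}$.

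Averaging a forward difference over a uniform variable on $\{1,\dots,T\}$ telescopes and produces a factor $1/T$. Doing so for $j-1$ of the summands of $\tau$ gives
\begin{equation}\label{eq:deriv}
\E\ip{\xi}{m(\tau)}\le C+CT^{1-j}\max_{t\le j(T+1)}\norm{m(t)} .
\end{equation}
We bound $m(t)$ in two ways. By Cauchy--Schwarz, $\E\Lambda^2=e$, and \eqref{eq:state},
\[
\norm{m(t)}\le C(1+\varepsilon_2).
\]
Alternatively,
\[
\norm{m(t)}\le T^{1/4}\,\E\norm{\chi_t}+\big(\E_\QQ\norm{\chi_t}^2\big)^{1/2}\,\QQ(\Lambda>T^{1/4})^{1/2}\le C(1+\varepsilon_1)T^{1/4}.
\]
Here $\E_\QQ\norm{\chi_t}^2\le CT^{2k}$ for $t\le j(T+1)$ by \eqref{eq:chi}, while $\QQ(\Lambda>T^{1/4})$ decays faster than any power of $T$.

\paragraph{Step 5: Conclusion.} Inequalities \eqref{eq:push} and \eqref{eq:deriv} give a lower bound on $h^{(2)}_\tau(\xi)-h^{(1)}_\tau(\xi)$ that is uniform over unit $\xi\in\Xi_j$. Average it over the group generated by $S$ and apply \eqref{eq:random}:
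\begin{equation}\label{eq:key}
(\E\tau)\big(H^{(2)}(\xi)-H^{(1)}(\xi)\big)\ge c\sqrt T-C-CT^{1-j}\min\big\{1+\varepsilon_2,\ (1+\varepsilon_1)T^{1/4}\big\}.
\end{equation}
For $j=1$ and large $T$ the right-hand side is positive. This proves (a)$\Rightarrow$(b).

For Theorem~\ref{thm:rate}(i), take $\xi$ attaining $\delta_j$ and $T=\lfloor(c/(2j\delta_j))^2\rfloor$, with $c$ from \eqref{eq:key}. Since $\E\tau\le jT$, the left-hand side of \eqref{eq:key} is at most $c\sqrt T/2$. If $\delta_j$ is below a small constant, it follows that $1+\varepsilon_2\ge cT^{j-1/2}\ge c\,\delta_j^{-(2j-1)}$, with new constants. Finally, $\nu^{(2)}_t$ is independent of $e_t+\nu^{(2)}_t$, so $\varepsilon_2\ge c$. This absorbs the term $1$ and covers the remaining values of $\delta_j$.\qed

\subsection{The Outer Loop}\label{app:outer}
\begin{lemma}\label{lem:outer}
Run the outer loop of Algorithm~\ref{alg} with any $D\ge1$, any $\gamma\in(0,1]$, and any inner loop. If $C_1$ is large enough, then $\norm{a_t}\le\gamma/4$ always. If moreover $\sup_t\norm{\hat z_t}_q\le C_qD$ for every $q$, then $\sup_t\norm{\chi_t}_q\le C_qD^k\gamma^{1-k}$ for every $q$.
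\end{lemma}

\begin{proof}
If $k=1$, then $d_t=a_t=0$ and $\hat\chi_t=\hat z_t$, and the claim is immediate. Let $k\ge2$, and call the integer $\ell$ chosen for $d_t$ its \emph{class}. A given $a_t$ receives at most $k$ terms of class $\ell$, one from each of the times $t-rm_\ell$. Each has norm at most $C2^\ell D/m_\ell\le C2^{-\ell}\gamma/C_1$. Summing over $\ell$ proves the first claim.

Using $\Pi M=S\Pi$, one checks that $\omega_t=\hat\chi_t-\hat z_t$ satisfies
\[
\omega_{t+1}=M\omega_t+d_t+a_t,\qquad \omega_0=0 .
\]
By linearity, $\omega$ is the sum over $t$ of the joint responses to $d_t$ and to the $k$ corrections scheduled for it. Let $d_t$ have class $\ell$. By Lemma~\ref{lem:cancel}, its joint response vanishes outside the times $t+1,\dots,t+km_\ell$. At those times it has norm at most $Cm_\ell^{k-2}\norm{d_t}$. Indeed, $\norm{M^nd}\le C(1+n)^{k-2}\norm{d}$ for $d\in\range N$, while $\norm{M^n}\le C(1+n)^{k-1}$ and the corrections have norm at most $C\norm{d_t}/m_\ell$.

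The vector $\hat\chi_{t+1}-M\hat\chi_t$ is $\Gamma\nu_t$ plus a bounded term. Hence $\norm{d_t}_q\le C_qD$ for every $q$. Markov's inequality with a high moment then gives
\[
\norm{d_t\mathbf 1\{d_t\text{ has class }\ell\}}_q\le C_q\,4^{-k\ell}D .
\]
By Minkowski's inequality,
\[
\norm{\omega_t}_q\le C_q\sum_{\ell\ge0}m_\ell^{k-1}4^{-k\ell}D\le C_qD^k\gamma^{1-k}.
\]
Since $\chi_t=\omega_t+\hat z_t+(\chi_t-\hat\chi_t)$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}(ii) and Sufficiency in Theorem~\ref{thm:main}}
We need a version of the drift lemma of~\cite{hajek} that loses no logarithmic factor.

\begin{lemma}\label{lem:drift}
Let $Y_n\ge0$ be adapted to $(\mathcal G_n)$, with $Y_0\le Y_*$ and $Y_{n+1}\le(Y_n+\Delta_n)_+$. Suppose that $\E[e^{|\Delta_n|/\sigma}\mid\mathcal G_n]\le B$, and that $\E[\Delta_n\mid\mathcal G_n]\le-\beta$ on $\{Y_n>Y_*\}$, where $0<\beta\le B\sigma$. Then $\sup_n\norm{Y_n}_q\le Y_*+C_{B,q}\,\sigma^2/\beta$.
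\end{lemma}

\begin{proof}
Let $\lambda=c_B\beta/\sigma^2$ with $c_B$ small, and let $V(y)=\cosh(\lambda(y-Y_*)_+)$. This function is nondecreasing and continuously differentiable, and it satisfies $V(y_+)=V(y)$. Moreover, $V'=0$ on $(-\infty,Y_*]$, $V'\ge\lambda(V-1)$, $V''\le\lambda^2V$ almost everywhere, and $V(y+u)\le V(y)e^{\lambda|u|}$. For $c_B$ small we have $\lambda\sigma\le1/2$ and $\lambda\beta\le1$, and Taylor's formula gives
\[
\E[V(Y_{n+1})\mid\mathcal G_n]-V(Y_n)\le-\lambda\beta\big(V(Y_n)-1\big)+C_B\lambda^2\sigma^2V(Y_n)\le-\frac{\lambda\beta}{2}\big(V(Y_n)-2\big).
\]
By induction, $\E V(Y_n)\le2$ for all $n$, which implies the moment bounds.
\end{proof}

Consider Algorithm~\ref{alg}. The values in \eqref{eq:h} are $CT$-Lipschitz in $\xi$, so its policies can be taken from a finite list indexed by a net of the sphere. Let $z_t=\Pi\chi_t-\rho_t$. Then $\norm{z_t-\hat z_t}\le C$ and $z_{t+1}=Sz_t+\Pi\eta_t-a_t$. For a block starting at $t=nT$,
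\begin{equation}\label{eq:block}
S^{-T}z_{t+T}=z_t+J,\qquad J=I^{(1)}-I^{(2)}+G_0-\sum_{j<T}S^{-j-1}a_{t+j}.
\end{equation}
Here $I^{(i)}$ is the impulse of layer $i$ over the block, with time counted from $t$. The vector $G_0$ is centered Gaussian, independent of $\mathcal F_t$, with covariance of norm at most $CT$.

The direction $\xi$ chosen at time $t$ is $\mathcal F_t$-measurable. The restart property, \eqref{eq:certificate}, and the bound $\norm{a_t}\le\gamma/4$ give
\[
\E[\ip{\xi}{J}\mid\mathcal F_t]\le h^{(1)}_T(\xi)-\Big(h^{(2)}_T(\xi)-\frac{\gamma T}4\Big)+\frac{\gamma T}4\le-\frac{\gamma T}2 .
\]
For $z\ne0$ we have the elementary inequality
\begin{equation}\label{eq:norm}
\norm{z+J}-\norm{z}\le\ip{z/\norm{z}}{J}+\frac{\norm{J}^2}{2\norm{z}} .
\end{equation}
Also, $z_t/\norm{z_t}$ is within $C/\norm{z_t}$ of $\xi$, and $\norm{J}\le CT+\norm{G_0}$. With $Y_n=\norm{z_{nT}}$, it follows that
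\[
\E[Y_{n+1}-Y_n\mid\mathcal F_{nT}]\le-\frac{\gamma T}2+\frac{CT^2}{Y_n}\le-\frac{\gamma T}4\qquad\text{when }Y_n>CT/\gamma .
\]
Lemma~\ref{lem:drift}, with $\sigma=T$ and $\beta=\gamma T/4$, gives $\norm{Y_n}_q\le C_qT/\gamma$. Within a block, $\norm{z_t}$ changes by at most $C_qT$ in $L^q$. Hence $\sup_t\norm{\hat z_t}_q\le C_qD$ with $D=T/\gamma$. Lemma~\ref{lem:outer} and \eqref{eq:output} now yield $\varepsilon_q\le C_qT^k\gamma^{-(2k-1)}$, which is Theorem~\ref{thm:rate}(ii).

If (b) holds and $\Xi\ne\{0\}$, Lemma~\ref{lem:limit} provides \eqref{eq:certificate}, and (c) follows. If $\Xi=\{0\}$, then $X=\{0\}$ and (c) follows from \eqref{eq:output}. The implication (c)$\Rightarrow$(a) is trivial. This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem~\ref{thm:rate}(iii)}
In this proof, constants may depend on $\kappa$. Let $\gamma=\min\{\delta,1\}$. Since $\delta\le C$, we have $\gamma\ge c\delta$. Run the outer loop with $D=1/\gamma$, and use blocks of length $T=\lceil C_2/\gamma\rceil$ with $C_2$ large.

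Replace the inner loop by the following rule. At time $t=nT$, let $v$ be the point of $K^{(2)}$ nearest to $\hat z_t/T$. Choose $v^\circ$ within $1/T$ of $v$ from a fixed finite net of $K^{(2)}$, and restart the policy of Definition~\ref{def:regular}(ii) for $v^\circ$. Put
\[
\tilde z=\hat z_t-Tv,\qquad Y_n=\norm{\tilde z}=\dist(\hat z_t,TK^{(2)}).
\]
Let $G=G_0-(I^{(2)}-Tv^\circ)$. By \eqref{eq:block} and Definition~\ref{def:regular}(i),
\[
S^{-T}\hat z_{t+T}=\tilde z+G+Tv'+r,\qquad v'\in K^{(1)},\qquad \norm{r}\le C+\frac{\gamma T}4\le\frac{\gamma T}2 .
\]
The set $K^{(2)}$ is $S$-invariant by Lemma~\ref{lem:limit}. By the definition of $\delta$, it contains the ball of radius $\gamma$ around $v'$. Therefore
\[
Y_{n+1}\le(Y_n+\Delta_n)_+,\qquad \Delta_n=\norm{\tilde z+G}-\norm{\tilde z}-\frac{\gamma T}2 .
\]
Conditionally on $\mathcal F_t$, the vector $G$ has mean of norm at most $\kappa$ and satisfies $\E\exp(\norm{G}/(2\sqrt T))\le C$. By \eqref{eq:norm},
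\[
\E[\Delta_n\mid\mathcal F_t]\le\kappa+\frac{CT}{Y_n}-\frac{\gamma T}2\le-\frac{\gamma T}4\qquad\text{when }Y_n>C/\gamma .
\]
We have $\gamma T\le C$ and $Y_0\le CT\le C/\gamma$. So Lemma~\ref{lem:drift} applies with $\sigma=2\sqrt T$ and $\beta=\gamma T/4$, and gives $\norm{Y_n}_q\le C_q/\gamma$. Since $\norm{\hat z_{nT}}\le Y_n+CT$, and changes within a block are at most $C_qT$ in $L^q$, we obtain $\sup_t\norm{\hat z_t}_q\le C_qD$. Lemma~\ref{lem:outer} and \eqref{eq:output} give $\varepsilon_q\le C_q\gamma^{-(2k-1)}$.

If all Jordan blocks have size $k$, then $\ker N^\top=\range\,(N^\top)^{k-1}$. Hence $\Xi=\Xi_k$ and $\delta=\delta_k$, which proves the last statement of the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:linear}}
The reward at time $t$ is $\ip{B^{(i)\top}F^{(i)\top}S^{t+1}\xi}{u^{(i)}_t}$. One deterministic input sequence maximizes all of these rewards at once, from every initial condition. This proves \eqref{eq:linearH}. It also shows that Step~3 of Appendix~\ref{app:lower} can use a deterministic upper input and any prescribed initial means. If the eigenvalues of $M$ are roots of unity, let $T$ be the order of $S$. Then $h^{(i)}_T=TH^{(i)}$, so \eqref{eq:certificate} holds with $\gamma=\min\{\delta,1\}$. Parts (i) and (ii) of Theorem~\ref{thm:rate} give the two bounds.\qed

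\end{document}
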